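# The number of local minima in $l_1$-based 1-bit compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-bit compressed sensing, an $N$-dimensional sparse signal can be estimated from $M$ signs by minimizing the $l_1$-norm over the consistent part of a sphere. This problem is not convex. We ask how many measurements leave it with a single local minimum. The matrix is Gaussian, and the signal has independent entries with a fixed density of nonzeros, of finite variance and non-constant magnitude. We prove that the mean number of local minima is $\exp\{(\kappa+o(1))N^2/M\}$, with an explicit $\kappa>0$, whenever $M/N\to\infty$ and $\ln M=o(N)$. If in addition $M$ is at least a constant times $N^2$, the probability of a second local minimum is of exact order $N^2/M$. Thus no constant multiple of $N^2$ measurements gives uniqueness with high probability, whereas $M\gg N^2$ does in this range.

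## 1. Introduction

*1-bit compressed sensing* seeks the direction of a sparse vector $x^0\in\mathbb R^N$ from the signs $y=\mathrm{sign}(\Phi x^0)$ of $M$ linear measurements. Boufounos and Baraniuk [1] proposed minimizing $\|x\|_1$ among the unit vectors that reproduce these signs. Algorithms with convergence guarantees were later developed for this approach [2], and error bounds were proved for convex and thresholding alternatives [3, 4].

Xu and Kabashima [5] analyzed the original scheme by the replica method. Their replica symmetric (RS) solution was unstable at every ratio $\alpha=M/N$ they examined, which they attributed to many local optima. On the other hand, as $M\to\infty$ at fixed $N$, the feasible set shrinks to a point and the curvature of the sphere should cease to matter. We therefore ask how fast the local minima disappear, and when only one remains.

To our knowledge this question has not been studied. The Kac–Rice method has been used to locate the trivialization of other landscapes [6] and to count critical points of smooth empirical risks [7–9]. The latter results concern $M\propto N$ and are accurate up to factors $e^{o(N)}$, which cannot separate one minimum from several. Spurious minima caused by nonsmoothness appear in [10] and, for polyhedral approximations of surfaces, in [11]. Convex perturbations of linear programs with random costs are treated in [12].

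The closest physical picture is that of Franz and Parisi [13]. They contrasted a nonconvex perceptron with a marginally stable random linear program and, following Wyart [14], tested stability by releasing the weakest constraint. That idea suggests our answer. The softest edge leaving a minimum has slope about $N^{-3/2}$ and length about $1/M$, while the cost has curvature about $-\sqrt N$. Slope and curvature compete when $M\asymp N^2$.

We prove that this scale is correct and find the constant. The method is to compare the Kac–Rice density with that of a linear program, whose total mass is known to be one.

Section 2 fixes the model. Section 3 evaluates the mean number of local minima, and Section 4 the probability that there is more than one. Section 5 summarizes. The longer derivations are in the appendices.

## 2. Problem setup

Let $x^0_1,x^0_2,\dots$ be independent samples from $(1-\rho)\delta+\rho\tilde P$, with $\rho\in(0,1]$ fixed. We assume that $X\sim\tilde P$ has no atom at $0$, has finite variance, and has non-constant magnitude. Then
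$$\gamma=(\mathbb E|X|)^2/\mathbb EX^2<1 .$$
The Gaussian choice of [5] has $\gamma=2/\pi$. Our results hold for almost every such sequence. We fix one, so that $\mathbb P$ and $\mathbb E$ refer to $\Phi$, whose entries are independent $\mathcal N(0,1/N)$.

Let $Z\ge1$ be the number of local minima of
$$\min\|x\|_1\quad\text{subject to}\quad y_\mu(\Phi x)_\mu\ge0\ \ (\mu\le M),\qquad |x|=1. \tag{1}$$
As in [1], the constraints are closed so that minima are attained.

Write $\varphi_k$ for the standard Gaussian density in $k$ dimensions, $\varphi=\varphi_1$, and $H(t)=\int_t^\infty\varphi$. Define
$$\hat\rho(t)=\rho+2(1-\rho)H(t),\qquad \Psi(t)=\rho(1-\gamma)t^2-2(1-\rho)\,t\,[\varphi(t)-tH(t)]-\tfrac12\hat\rho(t).$$
The function $\Psi(t)/t^2$ increases strictly from $-\infty$ to $\rho(1-\gamma)$, so $\Psi$ has a unique positive root $\tau$. Put $\hat\rho=\hat\rho(\tau)$ and
$$\kappa=\pi\tau\sqrt{2\rho\gamma\hat\rho^{\,3}/3}. \tag{2}$$
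For Gaussian entries and $\rho=1/8$, one finds $\tau\approx1.77$, $\hat\rho\approx0.19$ and $\kappa\approx0.11$.

Throughout, $N\to\infty$ and $M/N\to\infty$. The letters $c,C$ denote positive constants independent of $N$ and $M$. Let $e=x^0/|x^0|$ and let $S$ be its support. By the law of large numbers, $|S|\sim\rho N$ and $\|e\|_1^2\sim\rho\gamma N$.

Call a feasible unit vector a *vertex* if, for some $d$, its support $T$ has $d+1$ elements and its set $I$ of active constraints has $d$ elements. Let $\theta$ be its angle with $e$.

**Lemma 1.** *Almost surely every local minimum of (1) is a vertex. For $M\ge2N$ and $b\ge C$, the mean number of vertices with $\theta\ge bN/M$ is at most $\exp(-cbN)$. If $bN/M<\pi/2$, this also bounds the probability that any feasible point has $\theta\ge bN/M$.*

*Proof.* All square submatrices of $\Phi$ are almost surely invertible, so $|I|\le|T|-1$ at every feasible point. If the inequality is strict, the point is interior to a feasible great-circle arc with constant signs. On that arc $\|x\|_1$ has negative second derivative, so the point is not a local minimum.

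For fixed $T$ and $I$, the kernel of $\Phi_{I,T}$ is spanned by a uniform unit vector of $\mathbb R^T$. It has $\theta\le t$ with probability at most $t^d$. Each remaining constraint holds independently with probability $1-\theta/\pi$. Hence, for $t\ge N/M$, the mean number of vertices with $\theta\in[t,2t]$ is at most
$$2^{N+1}\max_{d<N}\frac{(2Mt)^d}{d!}\exp\Big(-\frac{Mt}{2\pi}\Big)\le\Big(\frac{CMt}N\Big)^N\exp\Big(-\frac{Mt}{2\pi}\Big).$$
Sum this over $t=2^kbN/M$. Finally, the feasible cone is generated by its extreme rays, which are vertices. ∎

**Coordinates.** Write $\sqrt N y_\mu\Phi_\mu=a_\mu e+g_\mu$. Here $a_\mu$ is half-normal, and $g_\mu$ is an independent standard Gaussian vector of $\mathcal H=e^\perp$. Represent directions as $e+u$ with $u\in\mathcal H$, and put $r=|u|=\tan\theta$ and $n=-u/r$. The constraints become $a_\mu+\langle g_\mu,u\rangle\ge0$. Under these constraints we consider two problems:

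- problem 1 minimizes $F(u)=\|e+u\|_1/\sqrt{1+r^2}$, and is (1);
- problem 0 minimizes $\|e+u\|_1$, and is a linear program used only in the analysis.

Fix $C_0$ so that the mean number of vertices outside $\{r\le C_0N/M\}$ is at most $\exp(-N)$. Vertices inside this set are called *near*.

At a near vertex, let $G$ have the rows $g_\mu$, $\mu\in I$. Let $L=\mathbb R^T\cap\mathcal H$, which has dimension $d$, and let $\Pi$ be the projection onto $\mathcal H$. The subscripts $L$, $n$ and $\perp$ indicate components in $L$, along $n$, and orthogonal to $n$.

The $N-1$ forms $\langle g_\mu,\Delta\rangle$ $(\mu\in I)$ and $\Delta_j$ $(j\notin T)$ are almost surely coordinates on $\mathcal H$. So for problem $\iota\in\{0,1\}$ there are unique $\lambda\in\mathbb R^d$ and $s\in\mathbb R^N$, with $s_T=\mathrm{sign}(e+u)_T$, such that
$$G^{\mathsf T}\lambda=p,\qquad p=q+\omega_\iota rn,\qquad q=\Pi s,\qquad \omega_0=0,\quad\omega_1=\frac{\|e+u\|_1}{1+r^2}. \tag{3}$$
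The derivative of the cost in direction $\Delta$ is a positive multiple of
$$\sum_{\mu\in I}\lambda_\mu\langle g_\mu,\Delta\rangle+\sum_{j\notin T}(|\Delta_j|-s_j\Delta_j).$$
Therefore $\lambda\ge0$ and $|s_j|\le1$ $(j\notin T)$ are necessary for a local minimum, and the strict inequalities imply a strict local minimum.

The following hold uniformly over $r\le C_0N/M$ and $\|s\|_\infty\le1$:
$$\begin{gathered}\mathrm{sign}(e_j+u_j)=\mathrm{sign}(e_j)\ \text{ for all but $o(N)$ indices } j\in S,\qquad d\ge\rho N-o(N),\\ \omega_1\sim\sqrt{\rho\gamma N},\qquad |p-q|=o(\sqrt N),\qquad c\sqrt N\le|p_L|\le|p|\le2\sqrt N.\end{gathered} \tag{4}$$
Indeed, the exceptional indices satisfy $\sum e_j^2\le r^2=o(1)$, and $\tilde P$ has no atom at $0$. The lower bound on $|p_L|$ follows from
$$|q_L|^2=d+1-\langle s_T,e_T\rangle^2/|e_T|^2\ge\rho(1-\gamma)N-o(N).$$

## 3. Assessment of the mean number of local minima

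Set $\zeta=N^2/M$.

**Theorem 1.** *In the model of Section 2, if $M/N\to\infty$ and $\ln M=o(N)$, then*
$$\ln\mathbb EZ=(\kappa+o(1))\frac{N^2}M .$$
*If moreover $M/N^2\to\infty$, then (1) has exactly one local minimum with probability tending to one.*

Let $\nu_\iota$ be the mean counting measure of the near vertices that are local minima of problem $\iota$. We record the *data* $(u,q,\lambda,\xi)$ of each, where $\xi=Gn$. Write $\ell=|\lambda|$ and $\hat\lambda=\lambda/\ell$. By (3),
$$\xi=t\hat\lambda+\xi',\qquad t=p_n/\ell,\qquad\xi'\perp\lambda .$$
For each choice of $(T,s_T)$, the vectors $u$ and $q$ range over subsets of translates of $L$ and of $\mathcal H\cap L^\perp$. Let $du\,dq$ be Lebesgue measure on each such piece. Appendix A shows that, on $\{\lambda>0,\ \xi>0\}$,
$$d\nu_\iota=\binom Md\Big(1-\frac\theta\pi\Big)^{M-d}\prod_{\mu\in I}2\varphi(r\xi_\mu)\ \ell^{1-N}\varphi_{N-1}(p/\ell)\,\varphi_{d-1}(\xi')\,D\ du\,dq\,d\lambda\,d\xi', \tag{5}$$
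where
$$D=\ell^{-2}|p_L|^2(d-2)!\,\big[(1-\beta)(d-1)+\beta|\xi'|^2\big]. \tag{6}$$
Here $\beta\in[0,1]$ is the squared length of the projection of $n$ onto $L\cap p_L^\perp$. The derivation also shows that the cases $\lambda_\mu=0$ and $|s_j|=1$, $j\notin T$, have probability zero.

Problem 0 attains its minimum at a vertex, and a strict local minimum of a convex problem is its only one. By Lemma 1, the total masses therefore satisfy
$$1-\exp(-N)\le|\nu_0|\le1,\qquad 0\le\mathbb EZ-|\nu_1|\le\exp(-N). \tag{7}$$

To place both measures on one space, replace $\xi'$ by $\hat\xi=\xi/|\xi|$. Then $|\xi|=p_n/\langle\lambda,\hat\xi\rangle$ and $d\xi'=t^{-1}|\xi|^d\,d\hat\xi$. Also $|p|^2/\ell^2+|\xi'|^2=|q_\perp|^2/\ell^2+|\xi|^2$. Where $p_n>0$, the density in the variables $(u,q,\lambda,\hat\xi)$ is thus
$$J_\iota=C_{d,r}\,\frac{|\xi|^d}{p_n}\,\ell^{2-N}\exp\Big(-\frac{(1+r^2)|\xi|^2}2-\frac{|q_\perp|^2}{2\ell^2}\Big)D, \tag{8}$$
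where $C_{d,r}$ depends only on $N,M,d,r$.

Let $\mathcal T_\varepsilon$ be the set on which, coordinate by coordinate,
$$\Big(\frac dN,\ \frac{Mr}N,\ \ell,\ \frac{q_n}{\sqrt N},\ \langle\hat\lambda,\hat\xi\rangle\Big)\quad\text{is within $\varepsilon$ of}\quad\Big(\hat\rho,\ \pi\hat\rho,\ \frac1\tau,\ \frac{\sqrt{\hat\rho/6}}\tau,\ \frac12\Big).$$

**Lemma 2.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $N$, both $\nu_0$ and $\nu_1$ have mass at most $\exp(-c_\varepsilon N)$ outside $\mathcal T_\varepsilon$.*

The proof is in Appendix B.

*Proof of Theorem 1.* Take $\varepsilon$ small and fix a point of $\mathcal T_\varepsilon$. Passing from problem 0 to problem 1 multiplies $p_n$ and $\xi$ by
$$\Gamma=1+\omega_1r/q_n=1+O(r),$$
and leaves $\ell$ and $q_\perp$ unchanged.

The vector $p_L$ moves by $O(r\sqrt N)$, so $\beta$ and $\ln|p_L|$ change by $O(r)$. Since $|\xi'|^2\asymp N$, so does $\ln D$. With $\xi$ taken from problem 0, equation (8) gives
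$$\ln\frac{J_1}{J_0}=(d-1)\ln\Gamma-\frac{(\Gamma^2-1)(1+r^2)|\xi|^2}2+O(r)=(\Gamma-1)(d-|\xi|^2)+O(r+Nr^2).$$
The error is $o(\zeta)$. On $\mathcal T_\varepsilon$, up to factors $1+O(\varepsilon)$,
$$|\xi|^2\simeq\tfrac23\hat\rho N,\qquad d-|\xi|^2\simeq\tfrac13\hat\rho N,\qquad\Gamma-1\simeq\pi\tau\sqrt{6\rho\gamma\hat\rho}\ N/M .$$
Hence $\ln(J_1/J_0)=(\kappa+O(\varepsilon))\zeta$ uniformly on $\mathcal T_\varepsilon$.

Integrating against $\nu_0$ and using (7) and Lemma 2, we obtain
$$\ln\mathbb EZ=(\kappa+O(\varepsilon))\zeta+O(\exp(-c'_\varepsilon N)).$$
The last term is $o(\zeta)$ because $\ln M=o(N)$. Now let $\varepsilon\to0$. The uniqueness statement follows from $\mathbb P(Z\ge2)\le\mathbb EZ-1$. ∎

A diagonal argument transfers the result to the regime $M=\alpha N$ of [5]. Both the upper and the lower limit of $N^{-1}\ln\mathbb EZ$ are $(\kappa+o(1))/\alpha$ as $\alpha\to\infty$. The mean count is therefore exponential in $N$ at every sufficiently large fixed $\alpha$.

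The constant has a replica interpretation, which the proofs do not use. The stability condition of [5] can be written $\alpha\theta/\pi-\rho_{\rm RS}<0$, where $\rho_{\rm RS}$ is the predicted density of nonzero entries. A formal expansion of their saddle point equations gives $\alpha\theta/\pi-\rho_{\rm RS}\sim\kappa/\alpha$. To leading order, the amount by which the condition fails is thus the exponent of the mean count.

## 4. Probability of a spurious local minimum

A mean above one could be produced by rare matrices with very many minima. We exclude this when $M$ is of order $N^2$ or larger.

**Theorem 2.** *In the model of Section 2, suppose that $\zeta=N^2/M\le\zeta_0$ for a constant $\zeta_0$, and that $\ln M=o(N)$. The following hold for large $N$, with constants that may depend on $\zeta_0$.*

*(a) $c\,N^2/M\le\mathbb P(Z\ge2)\le C\,N^2/M$.*

*(b) If $\zeta\to\zeta_\infty>0$, then $Z$ is uniformly integrable, and $\liminf\mathbb P(Z>k)>0$ for every $k<\exp(\kappa\zeta_\infty)$.*

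*(c) For every $\eta>0$ there is $C_\eta$ such that, conditionally on $Z\ge2$, the following holds with probability at least $1-\eta$: $Z\le C_\eta$, and all distances between distinct local minima lie in $[1/(C_\eta M),\,C_\eta/M]$.*

Fix a small $\varepsilon$. Let $\nu=\nu_1$ now also record $G$ and the inactive rows. Its total mass is bounded, by Theorem 1. Given the data and $G$, the inactive rows are independent, each conditioned only on being satisfied at $u$.

Call $v\ne0$ a *competitor* of a local minimum $u$ if $u+v/M$ is feasible and $F(u+v/M)\le F(u)$. Put $\Delta=v/M$. Feasibility and (3) give
$$\|e+u+\Delta\|_1\ge\|e+u\|_1+\omega_1\langle u,\Delta\rangle+\sum_{\mu\in I}\lambda_\mu|\langle g_\mu,\Delta\rangle|+\sum_{j\notin T}(1-|s_j|)|\Delta_j| .$$
For a competitor, concavity of the square root bounds the left side by $\|e+u\|_1+\omega_1(\langle u,\Delta\rangle+|\Delta|^2/2)$. Since $\omega_1\le\sqrt N$, every competitor satisfies
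$$\|v\|_*:=\sum_{i=1}^{N-1}k_i|\langle f_i,v\rangle|\le\zeta|v|^2. \tag{9}$$
The pairs $(k_i,f_i)$ are $(N^{3/2}\lambda_\mu,\ g_\mu)$ for $\mu\in I$, and $(N(1-|s_j|),\ \sqrt N\,\Pi\mathbf 1_j)$ for $j\notin T$, where $\mathbf 1_j$ is the $j$th coordinate vector.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the inverse of the map $v\mapsto(k_i\langle f_i,v\rangle)_i$, and set $Y=\max_m m^{5/4}\sigma_m$. The next lemma, proved in Appendix C, says that a minimum has few soft directions.

**Lemma 3.** *Under the assumptions of Theorem 2, $\nu(\mathcal T_\varepsilon\cap\{Y\ge b\})\le C/b$ for every $b>0$.*

*Proof of Theorem 2.* Fix $\Lambda\ge1$, and consider minima in $\mathcal T_\varepsilon$ with $Y\le\Lambda/\zeta$.

**Step 1: the possible directions.** By Lemma 1 applied to the inactive rows, all feasible points have the form $u+v/M$ with $|v|\le C_1N$, outside a set of mass $O(\exp(-N))$. Indeed, conditioning these rows costs only a factor $(1-\theta/\pi)^{-M}\le\exp(CN)$, which a large $C_1$ absorbs.

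For $R\le2C_1N$, let
$$\mathcal D_R=\{v\in\mathcal H:|v|=1,\ \|v\|_*\le\zeta R\}.$$
By (9), this set contains the direction of every competitor of length at most $R$. Since $|v|\le Y\|v\|_*$, it is empty unless $Y\ge1/(\zeta R)$. In particular, all competitors have length at least $1/\Lambda$.

Let $w(\mathcal X)=\mathbb E\sup_{v\in\mathcal X}\langle g,v\rangle$ denote Gaussian width. The set $\mathcal D_R$ lies in the unit ball and in an ellipsoid with semiaxes $\zeta R\sigma_i$. For $R\ge1$, splitting off the $m=\lceil R^{4/5}\rceil$ longest axes gives
$$w(\mathcal D_R)\le\sqrt m+\zeta R\Big(\sum_{i>m}\sigma_i^2\Big)^{1/2}\le3\Lambda R^{2/5}. \tag{10}$$
On $\mathcal D_R$ we also have $|\langle p,v\rangle|\le N^{-3/2}\|v\|_*=o(1)$. As $p_n\ge c\sqrt N$ and $|p|\le2\sqrt N$, it follows that $|v_\perp|\ge c_1$ there, for a constant $c_1>0$.

**Step 2: a few rows exclude these directions.** Put $c_2=c_1/12$. Call a row $(a,g)$ *$\delta$-close* if
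$$0<a+\langle g,u\rangle<\delta/M,\qquad 0<g_n<c_2 .$$
For $\delta\le M$, a fresh row is $\delta$-close with probability at least $c\delta/M$. This event is independent of $g_\perp$.

Gordon's inequality [15] states that, for compact subsets $\mathcal X,\mathcal Y$ of unit spheres and a standard Gaussian matrix $W$,
$$\mathbb E\min_{x\in\mathcal X}\max_{z\in\mathcal Y}\langle z,Wx\rangle\ge w(\mathcal Y)-w(\mathcal X).$$
Take $\mathcal X=\{v_\perp/|v_\perp|:v\in\mathcal D_R\}$, of width at most $w(\mathcal D_R)/c_1$. Take for $\mathcal Y$ the nonpositive unit vectors of $\mathbb R^j$, of width at least $\sqrt j/2$ for large $j$.

If $j\ge C\Lambda^2R^{4/5}$, the expectation is at least $\sqrt j/3$ by (10). The min–max is 1-Lipschitz in $W$, so it exceeds $\sqrt j/6$ with probability at least $1-\exp(-j/72)$. In that event every $Wx$ has an entry below $-1/6$.

Apply this to the components $g_\perp$ of $j$ independent $\delta$-close rows. Each $v\in\mathcal D_R$ then has $\langle g,v\rangle\le-c_2$ for one of them. We conclude:

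(∗) For $R\ge1$ and $j\ge C\Lambda^2R^{4/5}$, with probability at least $1-\exp(-j/72)$, these $j$ rows exclude every point $u+v/M$ with $v/|v|\in\mathcal D_R$ and $|v|\ge\delta/c_2$.

**Step 3: competitors are short.** Take $\delta=c_2R/2$. With probability at least $1-\exp(-cR)$, at least $cR$ inactive rows are $\delta$-close. This is enough for (∗) once $R$ exceeds a constant depending on $\Lambda$.

A competitor with length in $[R/2,R]$ also requires $Y\ge1/(\zeta R)$. By Lemma 3, the minima having such a competitor therefore have mass at most $C\zeta R\exp(-cR)$.

Call a local minimum *good* if it lies in $\mathcal T_\varepsilon$, has $Y\le\Lambda/\zeta$, satisfies the first assertion of Step 1, and has no competitor longer than $R_1$. Let $Z'$ count all other local minima. Summing over dyadic $R$ gives
$$\mathbb EZ'\le C\zeta/\Lambda+C\zeta\exp(-cR_1)+C\exp(-cN).$$
Given $\eta>0$, we can choose $\Lambda$ and then $R_1$ so that
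$$\mathbb EZ'\le\eta\zeta\quad\text{for large }N. \tag{11}$$

**Step 4: every matrix has boundedly many good minima.** Fix $\Phi$ and a global minimizer $u_*$. Choose a constant $j\ge72$ large enough for (∗) with $R=R_1$, and append $j$ fresh rows. For a good $u$, let $E_u$ be the event that:

- all new rows are $(c_2/\Lambda)$-close to $u$;
- they exclude every competitor of $u$;
- $|\langle g,u_*-u\rangle|\le C'/M$ for each new row.

Given the first condition, the second has probability at least $1/2$ by (∗). Since $|u_*-u|\le R_1/M$, the third has conditional probability at least $3/4$ for a suitable constant $C'$. Thus $\mathbb P(E_u)\ge\frac14(c'/M)^j$.

On $E_u$, the point $u$ is the unique global minimizer of the enlarged problem, so these events are disjoint. Each of them implies $|a+\langle g,u_*\rangle|\le C''/M$ for all new rows. That event does not depend on $u$, and has probability at most $(2C''/M)^j$ because $a$ has density at most one.

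The number of good minima is therefore at most $K_\eta=4(2C''/c')^j$, which is independent of $N$, $M$ and $\Phi$.

**Step 5: conclusion.** We have $Z\le K_\eta+Z'$. Together with (11), this gives uniform integrability and, for $k\ge0$,
$$K_\eta\,\mathbb P(Z>k)\ge\mathbb EZ-k-\eta\zeta .$$
Theorem 1 now yields (b). Taking $k=1$ and $\eta=\kappa/2$ yields the lower bound in (a). The upper bound is $\mathbb P(Z\ge2)\le\mathbb EZ-1$.

By (a) and (11), $\mathbb P(Z'\ge1\mid Z\ge2)\le\eta/c$. When $Z'=0$, of any two minima one gives a competitor of the other, of length between $1/\Lambda$ and $R_1$. Distances in $u$ and on the sphere are comparable because $r=o(1)$. This proves (c). ∎

## 5. Summary

We have determined how the local minima of $l_1$-based 1-bit recovery disappear as Gaussian measurements are added. For the signals of Section 2 and $N\ll M\le e^{o(N)}$, their mean number is $\exp\{(\kappa+o(1))N^2/M\}$. At $M\sim N^2/\zeta_\infty$ it converges to $\exp(\kappa\zeta_\infty)$, and spurious minima occur with probability bounded away from zero. Beyond this scale their probability is of order $N^2/M$.

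For $M\ll N^2$ our result concerns only the mean. We have not proved that the typical number of minima is large there.

## Appendix A. Derivation of (5) and (6)

Fix $T$, $s_T$ and $I$. Given $G$, the point $u$ and the vector $(a_\mu)_{\mu\in I}$ determine each other through $a=-Gu=r\xi$, with Jacobian $|\det G_L|$. Each other row is satisfied with probability $1-\theta/\pi$. After summing over $I$, vertices are counted by the measure
$$\binom Md(1-\theta/\pi)^{M-d}\prod_{\mu\in I}2\varphi(r\xi_\mu)\mathbb 1\{\xi_\mu>0\}\ |\det G_L|\ du\ \mathbb P(dG).$$

For fixed $u$, the vector $p_L$ is known, and $\lambda$ solves $G_L^{\mathsf T}\lambda=p_L$. The area formula for the map $\lambda\mapsto G_L^{\mathsf T}\lambda$ gives the Kac–Rice identity
$$\mathbb E\,\psi(G,\lambda)=\int d\lambda\ \ell^{-d}\varphi_d(p_L/\ell)\ \mathbb E\big[|\det G_L|\,\psi(G,\lambda)\ \big|\ G_L^{\mathsf T}\lambda=p_L\big].$$
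It holds first for almost every $p_L$. For continuous compactly supported $\psi$, both sides are continuous in $p_L\ne0$, so the identity of measures holds for every such $p_L$.

Now condition further on the remaining components of $G^{\mathsf T}\lambda$, which form the free part of $q$, and on $\xi'$. These are independent Gaussian vectors. This gives (5), with $D=\mathbb E\det^2G_L$ computed for
$$G=\hat\lambda p^{\mathsf T}/\ell+\xi'n^{\mathsf T}+W, \tag{12}$$
where $W$ is standard Gaussian on $\lambda^\perp\otimes(\mathcal H\cap n^\perp)$. Under $\nu_\iota$, given the data, $G$ has the law (12) reweighted by $\det^2G_L/D$. We have not used the inequalities on $\lambda$ and $s$, so their boundary cases are null sets.

To compute $D$, rotate the rows so that the first is $p/\ell$. It contributes the factor $|p_L|^2/\ell^2$. Project the other $d-1$ rows onto $L\cap p_L^\perp$, using a basis whose first vector is parallel to the projection of $n$. The first column has mean squared length $(1-\beta)(d-1)+\beta|\xi'|^2$. The other $d-2$ columns are independent standard Gaussian vectors and contribute $(d-2)!$. This proves (6).

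## Appendix B. Proof of Lemma 2

### B.1. Preliminary truncation

By (4), the density (5) is at most
$$C^NM^d\,\ell^{-N-1}\exp(-cN/\ell^2)\,(1+|\xi'|^2)\,\varphi_{d-1}(\xi').$$
There are at most $3^N$ pieces. In each, $q$ ranges over a volume of at most $2^N$, and $\{r\le bN/M\}$ has volume at most $(Cb\sqrt N/M)^d$. The unit sphere of $\mathbb R^d$ has area at most $C^NN^{-d/2}$. So the mass of $\{r\le bN/M\}$ is at most
$$C^N\max_{\rho N/2\le d<N}\ b^d\cdot\int\ell^{d-N-2}\exp(-cN/\ell^2)\,d\ell\cdot\int(1+|\xi'|^2)\varphi_{d-1}(\xi')\,d\xi' .$$

For $b\le C_0$, each of the three factors is at most $C^N$. Each can be made smaller than any prescribed exponential by restricting, respectively, to small $b$, small $\ell$, or large $|\xi'|/\sqrt N$. Up to mass $\exp(-N)$, we may therefore assume
$$c\le Mr/N\le C,\qquad\ell\ge c,\qquad|\xi|\le C\sqrt N .$$
In this region $t=q_n/\ell+o(\sqrt N)$, and the density (5) is at most
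$$\exp(o(N))\,\ell^{-2}\cdot\big(M\sqrt{2/\pi}\big)^d\exp\Big(\frac{t^2}2-\frac{Mr}\pi\Big)\,\ell^{1-N}\varphi_{N-1}(q/\ell)\,\varphi_d(\xi). \tag{13}$$

Replace $\xi$ by $\xi+z\hat\lambda$, with $z$ uniform on $[0,1]$. This preserves positivity, turns $d\xi'$ into Lebesgue measure $d\xi$ on a slab, and changes (13) by a factor $\exp(o(N))$.

### B.2. Domination by product measures

For parameters $\bar r,\bar\ell,A,B>0$, we define two probability measures.

*Columns.* The map $(u,q)\mapsto h=q/\bar\ell+Au/\bar r$ is a bijection from the graph of the subdifferential of $u\mapsto\|e+u\|_1$ onto $\mathcal H$. Its inverse is given by a proximal map (Minty's parametrization). Taking $h$ standard Gaussian gives $(u,q)$ the density
$$(A\bar\ell/\bar r)^d\,\bar\ell^{\,1-N}\varphi_{N-1}(h).$$

*Rows.* Take $d$ Poisson with mean $\bar d=M\bar r/\pi$. Take $d$ independent pairs $(\xi_\mu,\lambda'_\mu)$ with density $\sqrt{2\pi}\,\varphi(\xi_\mu+\lambda'_\mu)$ on the positive quadrant, and set $\lambda=\bar\ell\lambda'/B$.

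Where the two values of $d$ agree, the product of these measures has density
$$\frac{(AB)^d}{d!}\big(M\sqrt{2/\pi}\big)^d\exp(-\bar d)\ \bar\ell^{\,1-N}\varphi_{N-1}(h)\,\varphi_d(\xi+\lambda'). \tag{14}$$

At a given configuration, choose
$$\bar r=r,\qquad\bar\ell=\ell,\qquad AB=d,\qquad A-B=t. \tag{15}$$
Then $A,B\asymp\sqrt N$. Up to $o(N)$, we have $|h|^2=|q|^2/\ell^2-2At+A^2$ and $|\xi+\lambda'|^2=|\xi|^2+2Bt+B^2$. The ratio of (13) to (14) is therefore
$$\exp(o(N))\,\ell^{-2}\,\frac{d!}{(AB)^d}\exp\Big(AB+\frac{(t-A+B)^2}2\Big)=\exp(o(N))\,\ell^{-2}.$$

This remains true if the logarithms of the four parameters are rounded to multiples of $1/N$. The sum of $\bar\ell^{-2}$ over the relevant grid points is polynomial in $N$.

It thus suffices to prove the following, uniformly in the parameters. Under the product measure, it is exponentially unlikely that the two values of $d$ agree and (15) holds up to rounding, while the configuration lies outside $\mathcal T_\varepsilon$.

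### B.3. Concentration

Below, $\approx$ denotes equality up to an arbitrarily small fixed relative error, outside an event of exponentially small probability.

For the rows, $\xi_\mu+\lambda'_\mu$ has a Rayleigh law and is split uniformly between its two terms. Hence $\mathbb E\xi_\mu^2=\mathbb E\lambda_\mu'^2=2/3$. Chernoff bounds give $d\approx\bar d$ and $|\xi|^2\approx|\lambda'|^2\approx2\bar d/3$. Under (15) we have $|\lambda'|\sim B$, so
$$d\approx Mr/\pi,\qquad B^2\approx|\xi|^2\approx\tfrac23d,\qquad A^2\approx\tfrac32d,\qquad t\approx\sqrt{d/6}. \tag{16}$$

For the columns, write $h=\Pi z$ with $z$ standard Gaussian in $\mathbb R^N$, and put $\bar\tau=1/\bar\ell\in(0,C]$. The vector $u'=Au/\bar r$ equals $\Pi(z-\bar\tau s)$. For $j\notin S$, this says that $u'_j$ is the soft thresholding of $z_j$ at level $\bar\tau$. On $S$, (4) gives
$$u'_S=\Pi\big(z_S-\bar\tau\,\mathrm{sign}(e)\big)+o(\sqrt N).$$
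Now $|\Pi\,\mathrm{sign}(e)|^2\sim\rho(1-\gamma)N$, and $|u'|\sim A$ under (15). Chernoff bounds therefore give
$$d/N\approx\hat\rho(\bar\tau),\qquad A^2/N\approx\rho+\rho(1-\gamma)\bar\tau^2+(1-\rho)\,\mathbb E(|z_1|-\bar\tau)_+^2 .$$

The last expression equals $\Psi(\bar\tau)+\frac32\hat\rho(\bar\tau)$. Comparison with (16) forces $\Psi(\bar\tau)$ to be arbitrarily small. Since $\Psi$ is continuous, $\Psi(0)=-1/2$, and its positive root is unique, $\bar\tau$ is arbitrarily close to $\tau$.

Finally, $q_n=\ell t+o(\sqrt N)$ and $\langle\hat\lambda,\hat\xi\rangle=t/|\xi|$. So (16) places the configuration in $\mathcal T_\varepsilon$. ∎

## Appendix C. Proof of Lemma 3

### C.1. Small multipliers

We first show that, for all $b>0$,
$$\int_{\mathcal T_\varepsilon}\#\{i:k_i\le b\}\,d\nu\le Cb. \tag{17}$$
On $\mathcal T_{2\varepsilon}$, both $\ell$ and $\langle\lambda,\hat\xi\rangle$ are of order one, while $p_n$, $|\xi|$ and $|\xi'|$ are of order $\sqrt N$. Differentiating (8) gives
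$$|\partial_{\lambda_\mu}\ln J_1|\le CN(\lambda_\mu+\hat\xi_\mu).$$

Put $K_\mu=\sqrt N+N\hat\xi_\mu$, and vary $\lambda_\mu$ over $(0,1/K_\mu)$ with all other variables fixed. If this segment meets $\mathcal T_\varepsilon$, it stays in $\mathcal T_{2\varepsilon}$, and $J_1$ varies on it by a bounded factor. Hence, for every $\delta>0$,
$$\nu(\mathcal T_\varepsilon\cap\{\lambda_\mu\le\delta\})\le C\delta\int K_\mu\,d\nu .$$
Where $\delta K_\mu\ge1$ this bound is trivial. Since $\sum_\mu K_\mu\le2N^{3/2}$, the rows satisfy (17).

For $j\notin T$, varying $s_j$ leaves $p_L$ and $\beta$ fixed. We have
$$\partial_{s_j}p_n=n_j,\qquad\partial_{s_j}|q_\perp|^2=2(q_j-q_nn_j),\qquad|q_j|\le1+\sqrt N|e_j|,\qquad e_j=rn_j .$$
Therefore $|\partial_{s_j}\ln J_1|\le CK_j$, where $K_j=1+\sqrt N|n_j|$. Apply the preceding argument to intervals of length $1/K_j$ ending at $\pm1$. Since $\sum_jK_j\le2N$, this completes (17).

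Set $U=(\sum_ik_i^{-4/3})^{3/4}$. Separate the event $\min k_i\le1/b$, and apply Markov's inequality to the terms with $k_i>1/b$. By (17),
$$\nu(\mathcal T_\varepsilon\cap\{U>b\})\le C/b+b^{-4/3}\cdot Cb^{1/3}\le C/b. \tag{18}$$

### C.2. Volumes spanned by edges

Fix data in $\mathcal T_\varepsilon$, and let $(f^i)$ be the basis dual to $(f_i)$. Let $\mathcal R$ consist of $m_1$ row indices and $m_2$ coordinate indices, with $m=m_1+m_2$.

Let $T'$ be $T$ together with these coordinates. Let $G'$ be $G$ without these rows, restricted to $\mathbb R^{T'}\cap\mathcal H$. It has size $(d-m_1)\times(d+m_2)$. The Gram determinant of $(\Pi\mathbf 1_j)_{j\notin T'}$ is $|e_{T'}|^2\in[1-r^2,1]$. Jacobi's identity for complementary minors therefore gives
$$\mathrm{vol}^2(f^i:i\in\mathcal R)=\frac{\mathrm{vol}^2(f_i:i\notin\mathcal R)}{\mathrm{vol}^2(f_1,\dots,f_{N-1})}\le2N^{-m_2}\frac{\det G'G'^{\mathsf T}}{\det^2G_L}.$$
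The denominator cancels the reweighting of Appendix A. The conditional $\nu$-mean is thus at most $2N^{-m_2}D^{-1}\,\mathbb E\det G'G'^{\mathsf T}$, with $G$ distributed as in (12).

Add to (12) the independent matrices $\hat\lambda z^{\mathsf T}$ and $z'n^{\mathsf T}$, with $z$ and $z'$ standard Gaussian in $\mathcal H$ and $\lambda^\perp$. The noise then becomes a full standard Gaussian matrix. Every minor is affine in each of $z$ and $z'$. By the Cauchy–Binet formula and Jensen's inequality, the addition can only increase $\mathbb E\det G'G'^{\mathsf T}$.

For a $k\times k'$ matrix $W'$, $k\le k'$, equal to $W_0$ plus a standard Gaussian matrix, expansion in the rows gives
$$\mathbb E\det W'W'^{\mathsf T}=\sum_{i=0}^k\mathsf e_i(W_0W_0^{\mathsf T})\frac{(k'-i)!}{(k'-k)!}.$$
Here $\mathsf e_i$ is the $i$th elementary symmetric function of the eigenvalues.

In our case the mean has rank at most two and norm $O(\sqrt N)$, and $k'=d+m_2\ge cN$. Hence
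$$\mathbb E\det G'G'^{\mathsf T}\le C(d+m_2)!/m!\le C\,d!\,N^{m_2}/m! .$$
By (6), $D\ge c\,d!$. So the conditional mean of $\mathrm{vol}^2(f^i:i\in\mathcal R)$ is at most $C/m!$.

The $\sigma_i$ are the singular values of the matrix with columns $f^i/k_i$. Another use of Cauchy–Binet yields
$$\mathbb E_\nu[\sigma_m^{2m}\mid\text{data}]\le\frac C{m!}\sum_{|\mathcal R|=m}\prod_{i\in\mathcal R}k_i^{-2}\le\frac C{m!}\Big(\sum_{|\mathcal R|=m}\prod_{i\in\mathcal R}k_i^{-4/3}\Big)^{3/2}\le\frac{C\,U^{2m}}{(m!)^{5/2}}.$$
By Markov's inequality, $m^{5/4}\sigma_m\ge b$ has conditional probability at most $(CU^2/b^2)^m$. Summing over $m$, the event $Y\ge b$ has conditional probability at most $\min(1,CU^2/b^2)$. Integrating this bound with (18) gives $C/b$. ∎

## References

[1] P. T. Boufounos and R. G. Baraniuk, 1-bit compressive sensing, *Proc. CISS* (2008).

[2] J. N. Laska, Z. Wen, W. Yin and R. G. Baraniuk, Trust, but verify: fast and accurate signal recovery from 1-bit compressive measurements, *IEEE Trans. Signal Process.* 59 (2011).

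[3] Y. Plan and R. Vershynin, One-bit compressed sensing by linear programming, *Comm. Pure Appl. Math.* 66 (2013).

[4] M. P. Friedlander, H. Jeong, Y. Plan and Ö. Yılmaz, NBIHT: an efficient algorithm for 1-bit compressed sensing with optimal error decay rate, arXiv:2012.12886.

[5] Y. Xu and Y. Kabashima, Statistical mechanics approach to 1-bit compressed sensing, arXiv:1301.1423.

[6] Y. V. Fyodorov and P. Le Doussal, Topology trivialization and large deviations for the minimum in the simplest random optimization, *J. Stat. Phys.* 154 (2014).

[7] A. Maillard, G. Ben Arous and G. Biroli, Landscape complexity for the empirical risk of generalized linear models, *Proc. MSML* (2020).

[8] K. Asgari, A. Montanari and B. Saeed, Local minima of the empirical risk in high dimension: general theorems and convex examples, arXiv:2502.01953.

[9] A. Maillard, T. Bonnaire and G. Biroli, Topological exploration of high-dimensional empirical risk landscapes, arXiv:2602.17779.

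[10] P. Wang, M. Díaz and L. Jiang, Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization, arXiv:2611.01384.

[11] G. Domokos, Z. Lángi and T. Szabó, On the equilibria of finely discretized curves and surfaces, arXiv:1106.0626.

[12] M. P. Friedlander, S. Kubal, Y. Plan and M. S. Scott, Average-case thresholds for exact regularization of linear programs, arXiv:2510.13083.

[13] S. Franz and G. Parisi, The simplest model of jamming, arXiv:1501.03397.

[14] M. Wyart, Marginal stability constrains force and pair distributions at random close packing, *Phys. Rev. Lett.* 109 (2012) 125502.

[15] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.* 1317 (1988).
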